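\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\mc}{\mathcal}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title{Slow Imitation Stabilizes Traffic Networks\\ with Ample Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Navigation apps let route choices change as quickly as congestion does, and this feedback can make traffic oscillate. We study the single-commodity model of Bianchin and Pasqualetti, in which replicator dynamics on the paths drive free-flow traffic dynamics on the links. Their stability theorem asks for steep latencies and for an imitation rate $\eta$ that is neither too large nor too small. We show that only an upper bound on $\eta$ is needed. With nondecreasing, locally Lipschitz latencies and infinite link capacities, on every graph and for all small $\eta$, each trajectory converges to a Nash equilibrium of the game on the paths initially in use. On acyclic graphs it suffices that each capacity exceed the demand $\lambda$, and convergence holds whenever $\eta\lambda LT\le 1/5$, where $L$ and $T$ are the largest total latency slope and time constant of a path. In the worst case over link functions, this condition is tight up to an absolute constant on every acyclic graph, except for chains with one group of parallel links, where every rate gives convergence. We also show that no absolute constant works for graphs with cycles, and that a demand below the min-cut capacity can produce unbounded trajectories at every rate.
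\end{abstract}

\section{Introduction}

Real-time route guidance closes a feedback loop around the road network. Drivers move toward the paths that currently look fastest, but the congestion they cause appears only after they have reached the downstream links. When the population reacts faster than the roads respond, the network may oscillate instead of settling at an equilibrium. It is therefore important to know which reaction rates are safe, and how they depend on the size and shape of the network.

In this work, we address these questions for the model of Bianchin and Pasqualetti~\cite{BP24}, which couples a compartmental model of traffic with the replicator equation. The main theorem of~\cite{BP24} asserts global convergence when the latencies are strongly monotone with a sufficiently large modulus and the imitation rate lies in an interval $[\eta_1,\eta_2]$ with $\eta_1>0$. This suggests that flat latencies and slow imitation may both be harmful. Our results show that neither is an obstacle. On acyclic graphs, the relevant quantity is a single dimensionless loop gain, which \emph{increases} with the steepness of the latencies.

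\textit{Related Work.}
When traffic adjusts instantaneously, imitation decreases the potential of Beckmann et al.~\cite{BMW56} and leads to equilibrium; see, e.g.,~\cite{FV04}. Traffic dynamics were coupled with perturbed best responses by Como et al.~\cite{CSADF13} on acyclic graphs, and by Como and Maggistro~\cite{CM22} on general graphs. These works allow any demand below the min-cut capacity, and prove convergence to a neighborhood of a perturbed equilibrium that shrinks as the update rate tends to zero. Garjani et al.~\cite{GCJM26} obtain an explicit stability condition without timescale separation, for logit dynamics on parallel links. Closest to this paper are~\cite{BP24} and its passivity-based precursor~\cite{BP20}.

Dissipativity methods for games with dynamic payoffs are developed in~\cite{PMS19}, and~\cite{PL23} achieves convergence under delays by changing the learning rule. Conditions of the form ``gain times delay is small'' are familiar from the local analysis of congestion control~\cite{JT01} and load balancing~\cite{BMW25}. There the delays are fixed, whereas here they arise from nonlinear link dynamics and vary with the routing.

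\textit{Contribution.}
We make three contributions. First, for infinite capacities, as in the theorem of~\cite{BP24}, we prove global convergence on every graph at all small rates. We need no steepness, no lower bound on the rate, and no uniqueness of the equilibrium. Second, for acyclic graphs whose capacities exceed the demand, we give an explicit threshold with no further dependence on the number of links or paths. Third, we determine the worst-case threshold of every acyclic graph up to an absolute constant. We also show that this uniform threshold fails with cycles, and that our capacity assumption cannot be replaced by the min-cut condition.

The main tool is a Hellinger-type storage function that compares the traffic flows with the \emph{current} demanded flows, rather than with the equilibrium. It builds on the classical fact that divergences decrease along Markov chains~\cite{Mor63}. We combine it with the Beckmann potential and with the relative entropy used in~\cite{BP24}.

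\textit{Organization.}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:traj} establishes properties valid at every rate. Section~\ref{sec:main} contains the main theorem, Section~\ref{sec:tight} examines its tightness, and Section~\ref{sec:concl} lists open questions.

\textit{Notation.}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, $\one$ for the all-ones vector, and $a^+=\max\{a,0\}$. For nonnegative vectors with equal sums, $\mathrm{KL}(y'\Vert y)=\sum_p y'_p\ln(y'_p/y_p)\ge0$, where terms with $y'_p=0$ are omitted.

\section{Model of Traffic Network}\label{sec:model}

In this section, we recall the model of~\cite{BP24} and state our assumptions.

\subsection{Traffic flow model}

Let $\mc G$ be a digraph with links $\mc L=\{1,\dots,n\}$, possibly parallel. Link $i$ goes from node $o_i$ to node $d_i$. Traffic enters at the origin $o$ at rate $\lambda>0$ and exits at the destination $d\ne o$, which has no outgoing link and is reachable from every node. Let $\mc P$ be the set of paths from $o$ to $d$ with no repeated link, and let $A$ be the link-path incidence matrix. When we call $\mc G$ \emph{acyclic}, we also understand that every link lies on a path in $\mc P$.

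Link $i$ has density $x_i\ge0$, outflow $z_i=f_i(x_i)$, latency $\ell_i(x_i)\ge0$, and capacity $C_i=\sup f_i$.

\begin{assumption}\label{as:reg}
For each $i\in\mc L$, $f_i(0)=0$. On every bounded interval, $f_i$ is Lipschitz and strongly increasing (its difference quotients have a positive lower bound), and $\ell_i$ is Lipschitz and nondecreasing.
\end{assumption}

\begin{assumption}\label{as:cap}
Either $C_i=\infty$ for all $i$, or $\mc G$ is acyclic and $C_i>\lambda$ for all $i$.
\end{assumption}

The theorem of~\cite{BP24} takes $f_i$ strongly monotone on the whole half-line, so that $C_i=\infty$, and its proof takes $f_i$ and $\ell_i$ Lipschitz. Both assumptions thus hold in that setting. They also admit constant and polynomial latencies and, on acyclic graphs, saturating outflows. We write $\varphi_i=f_i^{-1}$ and $c_i=\ell_i\circ\varphi_i$, and apply $\varphi$ and $c$ to vectors entrywise.

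\subsection{Path selection and combined model}

The demanded path flows $y$ lie in $\Delta=\{y\in\real_{\ge0}^{\mc P}:\sum_py_p=\lambda\}$, and $v=Ay$ is the vector of demanded link flows. The actual and demanded arrivals at a node $u$ are
\[
Z_u=\lambda 1_{u=o}+\sum_{j:d_j=u}z_j,\quad
\theta_u=\lambda 1_{u=o}+\sum_{j:d_j=u}v_j .
\]
Link $i$ receives the fraction $r_i=v_i/\theta_{o_i}$ of the arrivals at $o_i$. If $\theta_{o_i}=0$, the split is uniform. In both cases $r_i\theta_{o_i}=v_i$. For an \emph{imitation rate} $\eta>0$, the combined model is
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x_i&=r_iZ_{o_i}-z_i,\label{eq:x}\\
\dot y_p&=\eta\,y_p\Big(\lambda^{-1}\ip{v}{c(z)}-\sum_{i\in p}c_i(z_i)\Big).\label{eq:y}
\end{align}
\end{subequations}
Define the substochastic matrix $R=R(y)$ by $R_{ji}=r_i$ if $d_j=o_i$, and $R_{ji}=0$ otherwise. Then \eqref{eq:x} reads
\begin{equation}\label{eq:vec}
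\dot x=(R^\tsp-I)(z-v).
\end{equation}

On the vectors $y$ with a given support, $R$ is smooth. Moreover, $\dot x_i\ge0$ when $x_i=0$, and $\sum_i\dot x_i\le\lambda$. Hence each initial condition in $\real^n_{\ge0}\times\Delta$ yields a unique solution, defined for all $t\ge0$, and the support $\mc P'$ of $y(t)$ is constant. Let $\Delta'$ be the set of vectors in $\Delta$ that vanish outside $\mc P'$.

\subsection{Nash equilibria}

Under Assumptions~\ref{as:reg} and~\ref{as:cap}, a vector $y^*\in\Delta'$ with $v^*=Ay^*$ is a \emph{Nash} (or Wardrop) \emph{equilibrium} if
\begin{equation}\label{eq:nash}
\ip{c(v^*)}{Ay-v^*}\ge0\qquad\forall y\in\Delta'.
\end{equation}
The set $\mc N$ of these equilibria is nonempty, since it is the set of minimizers over $\Delta'$ of the convex potential $\Phi=\sum_i\int_0^{v_i}c_i(s)\,ds\ge0$.

\begin{definition}[\textbf{\textit{Global convergence}}]
System~\eqref{eq:sys} is \emph{globally convergent} if every solution tends to a point $(\varphi(Ay^\infty),y^\infty)$ with $y^\infty\in\mc N$, where $\mc N$ is determined by the support of $y(0)$.
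\end{definition}

\section{Properties of the Trajectories}\label{sec:traj}

The results of this section hold for every $\eta>0$.

\subsection{Ultimate boundedness}

\begin{proposition}[\textbf{\textit{Uniform density bound}}]\label{prop:bound}
Under Assumptions~\ref{as:reg} and~\ref{as:cap}, there is $\bar x$, independent of $\eta$ and of the initial condition, such that $\min_if_i(\bar x)>\lambda$ and every solution satisfies $\max_ix_i(t)\le\bar x$ for all large $t$. If $\mc G$ is acyclic, any $\bar x>\sum_i\varphi_i(\lambda)$ has this property.
\end{proposition}

To treat cycles, we first show that no set of links retains all of its outflow.

\begin{lemma}[\textbf{\textit{Uniform leakage}}]\label{lem:leak}
Let $\delta=1/(1+n|\mc P|)$. For each $y\in\Delta$ and each nonempty $S\subseteq\mc L$, some $i\in S$ has $\sum_{j\in S}R_{ij}\le1-\delta$. Moreover, $N=(I-R)^{-1}$ exists, is nonnegative, and satisfies $\one\le N\one\le n\delta^{-n}\one$.
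\end{lemma}

\begin{proof}
Suppose that $v$ does not vanish on $S$. Among the paths that meet $S$, take $p$ with the largest $y_p$, and let $i$ be its last link in $S$. If $d_i=d$, row $i$ of $R$ is zero. Otherwise the next link of $p$ lies outside $S$ and has demanded flow at least $y_p>0$, while $\sum_{j\in S}v_j\le n|\mc P|y_p$. This gives the bound.

If $v$ vanishes on $S$, take $i\in S$ with $d_i$ nearest to $d$. If $d_i=d$ or $\theta_{d_i}>0$, the sum is zero. Otherwise a fraction at least $1/n$ goes to a link that ends nearer to $d$, and this link is outside $S$.

Finally, start from $S=\mc L$ and remove such links one at a time. The Markov chain $R$ then moves from each link to the exit, or to a link removed earlier, with probability at least $\delta$. Thus $R^n\one\le(1-\delta^n)\one$, and the claims on $N=\sum_{k\ge0}R^k$ follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
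\textit{(Acyclic case)} Number the links so that $d_i=o_j$ implies $i<j$. Then
\begin{equation}\label{eq:prefix}
\textstyle\sum_{j\le k}\dot x_j\le\lambda-z_k .
\end{equation}
Choose $\alpha_j>\varphi_j(\lambda)$ with sum $\bar x$, and set $U=\max_{0\le k\le n}\sum_{j\le k}(x_j-\alpha_j)\ge0$. When $U>0$, every maximizer $k$ satisfies $k\ge1$ and $x_k\ge\alpha_k$. The right derivative of $U$ is then at most $\lambda-\min_kf_k(\alpha_k)<0$. So $U$ vanishes after a finite time, and from then on $\sum_jx_j\le\bar x$.

\textit{(Infinite capacities)} Set $\alpha_{n+1}=0$ and choose $\alpha_n,\dots,\alpha_1$ successively so that
\[
\textstyle\delta\min_if_i(\alpha_k)\ge\lambda+1+\sum_jf_j(\alpha_{k+1}).
\]
Let $U=\max_{S\subseteq\mc L}\big(\sum_{i\in S}x_i-\sum_{k\le|S|}\alpha_k\big)\ge0$. When $U>0$, a maximizer $S$ has $k\ge1$ elements. Removing or adding one link shows that $x_i\ge\alpha_k$ on $S$ and $x_j\le\alpha_{k+1}$ outside $S$. By Lemma~\ref{lem:leak},
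\[
\sum_{i\in S}\dot x_i\le\lambda+\sum_{j\notin S}z_j-\delta\min_{i\in S}z_i\le-1 .
\]
So $U$ vanishes after a finite time, and we take $\bar x=\alpha_1$.
\end{proof}

Fix such an $\bar x$. Let $\tau_i>0$ and $L_i>0$ be Lipschitz constants of $\varphi_i$ and $c_i$ on $[0,f_i(\bar x)]$, and define
\begin{equation}\label{eq:gain}
T=\max_{p\in\mc P}\sum_{i\in p}\tau_i,\quad L=\max_{p\in\mc P}\sum_{i\in p}L_i,\quad \kappa=\eta\lambda LT.
\end{equation}
We call $\kappa$ the \emph{loop gain}. For linear outflows $f_i(x_i)=x_i/\tau_i$, $T$ is the largest mean traversal time of a path.

\subsection{A condition for convergence}

\begin{proposition}[\textbf{\textit{Tracking implies convergence}}]\label{prop:conv}
Under Assumptions~\ref{as:reg} and~\ref{as:cap}, a solution with $\int_0^\infty\norm{z-v}^2dt<\infty$ tends to $(\varphi(Ay^\infty),y^\infty)$ for some $y^\infty\in\mc N$. If all $\ell_i$ are strictly increasing, $y^\infty$ is the unique minimizer of $\mathrm{KL}(\cdot\Vert y(0))$ on $\mc N$.
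\end{proposition}

\begin{proof}
Fix $y^*\in\mc N$. Let $K=\mathrm{KL}(y^*\Vert y)$, $g=c(z)-c(v^*)$, and $D=\ip{c(v^*)}{v-v^*}\ge0$. By \eqref{eq:y},
\begin{equation}\label{eq:K}
\dot K/\eta=-\ip{c(z)}{v-v^*}=-D-\ip{g}{v-v^*}.
\end{equation}
Once $\max_ix_i\le\bar x$, we have $g_i(z_i-v_i^*)\ge g_i^2/L_i$, because $c_i$ is nondecreasing and $L_i$-Lipschitz. Writing $v-v^*=(z-v^*)-(z-v)$, we obtain
\begin{equation}\label{eq:K2}
\dot K/\eta\le-D-\sum_i\frac{g_i^2}{2L_i}+\sum_i\frac{L_i}{2}(z_i-v_i)^2 .
\end{equation}
The last term is integrable. Hence $K$ has a limit and $D+\norm{g}^2$ is integrable. Also $z-v\to0$, since it is square integrable and Lipschitz in time.

Choose $t_k\to\infty$ along which $D\to0$, $g\to0$, and $y\to y^\infty\in\Delta'$. Then $v^\infty=Ay^\infty$ satisfies $c(v^\infty)=c(v^*)$ and $\ip{c(v^*)}{v^\infty-v^*}=0$, so $y^\infty\in\mc N$ by \eqref{eq:nash}. Now repeat the argument with $y^*=y^\infty$. The function $\mathrm{KL}(y^\infty\Vert y(t))$ has a limit and tends to zero along $t_k$. Thus $y\to y^\infty$, and $x=\varphi(z)\to\varphi(v^\infty)$.

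For strictly increasing latencies, $\Phi$ is strictly convex in $v$, so every $y^*\in\mc N$ has $v^*=v^\infty$. By \eqref{eq:K}, $\mathrm{KL}(y^*\Vert y)-\mathrm{KL}(y^\infty\Vert y)$ is then constant in time. Its value at $t=0$ equals its limit $\mathrm{KL}(y^*\Vert y^\infty)$, which is positive unless $y^*=y^\infty$.
\end{proof}

Selection by relative entropy is known for day-to-day models without traffic dynamics~\cite{LWFXN24}. The last claim shows that traffic transients do not alter it.

\section{Asymptotic Stability of the Nash Equilibria}\label{sec:main}

We can now state our main result.

\begin{theorem}[\textbf{\textit{Stability under slow imitation}}]\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:cap} hold.
\begin{enumerate}
\item[(i)] There is $\eta^*>0$, independent of the initial condition, such that \eqref{eq:sys} is globally convergent for all $\eta\in(0,\eta^*]$.
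\item[(ii)] If $\mc G$ is acyclic, \eqref{eq:sys} is globally convergent whenever
\[
\eta\lambda LT\le 1/5 .
\]
\end{enumerate}
In both cases, each point $(\varphi(Ay^*),y^*)$ with $y^*\in\mc N$ is Lyapunov stable among the solutions with support $\mc P'$. If the latencies are strictly increasing, the limit of $y(t)$ is the minimizer of $\mathrm{KL}(\cdot\Vert y(0))$ on $\mc N$.
\end{theorem}

For the proof, we measure flows in units of $\lambda$, time in units of $T$, densities in units of $\lambda T$, and latencies in units of $\lambda L$. Then
\begin{equation}\label{eq:units}
\lambda=L=T=1,\qquad \eta=\kappa .
\end{equation}
After a shift of time, we may assume that $\max_ix_i(t)\le\bar x$ for all $t\ge0$. The letter $k$ denotes constants that may change from line to line and do not depend on $\eta$ or on the initial condition. Set
\[
h_i=\sqrt{z_i}-\sqrt{v_i},\quad E=\sum_iL_ih_i^2,\quad F=\sum_i\tau_ih_i^2 .
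\]
Since $|z_i-v_i|\le k|h_i|$, Proposition~\ref{prop:conv} applies as soon as $h$ is square integrable. To each link we attach the storage function
\[
W_i=\int_{\varphi_i(v_i)}^{x_i}\Big(1-\sqrt{v_i/f_i(s)}\Big)ds .
\]
The proof rests on two lemmas, one for each part of \eqref{eq:sys}.

\begin{lemma}[\textbf{\textit{Dissipation in the traffic dynamics}}]\label{lem:W}
We have $0\le W_i\le\tau_ih_i^2$ and, for $t>0$,
\begin{equation}\label{eq:Wi}
\dot W_i\le\sum_jR_{ji}h_j^2-h_i^2+\beta_i\dot v_i,
\end{equation}
where the functions $\beta_i$ satisfy
\begin{equation}\label{eq:beta}
\sqrt{v_i}\,|\beta_i|\le\tau_i|h_i|,\quad \beta_i\le\tau_i,\quad -v_i\beta_i\le x_i/2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $H(a,b)=(\sqrt a-\sqrt b)^2$ is convex and positively homogeneous, hence subadditive. Since $H(1,1)=0$, the inflow $a_i=r_iZ_{o_i}$ satisfies
\begin{equation}\label{eq:node}
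H(a_i,v_i)=r_iH(Z_{o_i},\theta_{o_i})\le\sum_jR_{ji}h_j^2 .
\end{equation}
If $i$ lies on no path of $\mc P'$, then $v_i\equiv0$, $W_i=x_i$, and $\dot W_i=H(a_i,0)-h_i^2$. All claims hold with $\beta_i=0$.

Otherwise $v_i>0$, and induction along a path of $\mc P'$ shows that $a_i,x_i>0$ for $t>0$. The integrand of $W_i$ vanishes at the lower limit, and $\varphi_i$ is Lipschitz. So $W_i$ is $C^1$ in $(x_i,v_i)$, with partial derivatives $1-\sqrt{v_i/z_i}$ and
\[
\beta_i=-\frac1{2\sqrt{v_i}}\int_{\varphi_i(v_i)}^{x_i}\frac{ds}{\sqrt{f_i(s)}} .
\]
The first of these is the derivative of $H(\cdot,v_i)$ at $z_i$. Convexity gives $(1-\sqrt{v_i/z_i})(a_i-z_i)\le H(a_i,v_i)-h_i^2$, which with \eqref{eq:node} proves \eqref{eq:Wi}.

Substituting $s=\varphi_i(\zeta)$, where $0\le\varphi_i'\le\tau_i$ almost everywhere, gives the bounds on $W_i$ and the first bound in \eqref{eq:beta}. If $z_i\le v_i$, then $0\le\beta_i\le\tau_i(1-\sqrt{z_i/v_i})$. If $z_i>v_i$, then $\beta_i\le0$, and $f_i\ge v_i$ on the range of integration gives $-v_i\beta_i\le x_i/2$.
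\end{proof}

Consequently, for differentiable weights $\omega(t)\ge0$, the sum $W=\sum_i\omega_iW_i$ obeys
\begin{equation}\label{eq:W}
\dot W\le\sum_i\big[-(\omega-R\omega)_ih_i^2+\omega_i\beta_i\dot v_i+\dot\omega_iW_i\big].
\end{equation}

\begin{lemma}[\textbf{\textit{Speed of the path selection}}]\label{lem:xi}
For $\gamma\in\real^{\mc P}$, let $\xi_p=y_p(\ip{y}{\gamma}-\gamma_p)$ and $\nu=(\sum_{p\in\mc P'}\xi_p^2/y_p)^{1/2}$. Then $\ip{\gamma}{\xi}=-\nu^2$ and
\[
\sum_iL_i(A\xi)_i^2\le\frac{\nu^2}2,\qquad \sum_i|\beta_i(A\xi)_i|\le\nu\sqrt F .
\]
\end{lemma}

\begin{proof}
Both $\nu^2$ and $-\ip{\gamma}{\xi}$ equal the variance of $\gamma$ under $y$. Since $\sum_p\xi_p=0$ and $\norm{\xi}_1\le\nu$, we have $|(A\xi)_i|\le\nu/2$. Also $\sum_iL_i|(A\xi)_i|\le L\norm{\xi}_1\le\nu$, and the first inequality follows. For $v_i>0$, Cauchy--Schwarz gives $(A\xi)_i^2/v_i\le\sum_{p\in\mc P':i\in p}\xi_p^2/y_p$. Thus $\sum_{i:v_i>0}\tau_i(A\xi)_i^2/v_i\le\nu^2$. The second inequality follows from \eqref{eq:beta} and Cauchy--Schwarz.
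\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{(Part (i))} Apply Lemma~\ref{lem:xi} with $\gamma=A^\tsp c(z)$, so that $\dot y=\eta\xi$. Then
\begin{align*}
\dot\Phi&=-\eta\nu^2+\eta\ip{c(v)-c(z)}{A\xi}\\
&\le-\eta\nu^2+k\eta\nu\norm h .
\end{align*}
Take $\omega=N\one$. Then $\omega-R\omega=\one$, and $1\le\omega_i\le k$ by Lemma~\ref{lem:leak}. The latencies are bounded, so $|\dot y_p|\le k\eta y_p$. It follows that $|\dot v_i|\le k\eta v_i$, $|\dot\theta_u|\le k\eta\theta_u$, and $|\dot r_i|\le k\eta$. Hence $\dot\omega=N\dot R\omega$ satisfies $|\dot\omega_i|\le k\eta$. By \eqref{eq:W} and the two lemmas, $V=\Phi+W$ obeys
\begin{align*}
\dot V&\le-\eta\nu^2+k\eta\nu\norm h-(1-k\eta)\norm h^2\\
&\le-\big(1-k\eta-k^2\eta/4\big)\norm h^2 .
\end{align*}
For small $\eta^*$ and $\eta\le\eta^*$, this is at most $-\norm h^2/2$. Since $V\ge0$, $h$ is square integrable.

\textit{(Part (ii))} At a merge, $z_i$ can greatly exceed the demand, so the constant in $|z_i-v_i|\le k|h_i|$ depends on the network. We therefore treat the excess flow separately.

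\textit{Step 1: Splitting the latencies.} Let $\hat z_i=\min\{z_i,1\}$ and $b_i=c_i(z_i)-c_i(\hat z_i)\in[0,L_i(z_i-1)^+]$. Since $v_i\le1$ and
\[
h_i^2-(1-v_i)(z_i-1)=(\sqrt{z_iv_i}-1)^2\ge0,
\]
we have
\begin{equation}\label{eq:split}
|\hat z_i-v_i|\le2|h_i|,\qquad \sum_ib_i(1-v_i)\le E .
\end{equation}
Apply Lemma~\ref{lem:xi} with $\gamma=A^\tsp c(\hat z)$. Equation~\eqref{eq:y} becomes
\begin{equation}\label{eq:ydec}
\dot y=\eta\xi+\eta\sum_ib_i\chi^i,\qquad \chi^i_p=y_p(v_i-A_{ip}).
\end{equation}

\textit{Step 2: Transient terms.} Let $\omega_i$ be the largest value of $\sum_j(L_j+\tau_j/2)$ along a path that starts with link $i$ and ends at $d$. These weights are constant, and for every $y$,
\begin{equation}\label{eq:omega}
0<\omega_i\le3/2,\qquad(\omega-R\omega)_i\ge L_i+\tau_i/2 .
\end{equation}
Since $x_i\le\tau_iz_i$, the weighted mass $M=\sum_i\omega_ix_i$ satisfies
\[
\dot M\le\tfrac32-\tfrac12\textstyle\sum_i\tau_iz_i\le\tfrac32-\tfrac13M .
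\]
So $(M-9/2)^+$ decays exponentially.

Next, let $\gamma^0=A^\tsp c(0)$, let $p_0$ minimize $\gamma^0_p$ over $\mc P'$, and set $\mc Q=\{q\in\mc P':\gamma^0_q>\gamma^0_{p_0}+1\}$. For $q\in\mc Q$,
\[
\frac{d}{dt}\ln\frac{y_q}{y_{p_0}}\le\eta\Big(\gamma^0_{p_0}-\gamma^0_q+\sum_{i\in p_0}L_iz_i\Big).
\]
By \eqref{eq:prefix}, $\int_0^tz_i\le t+\sum_jx_j(0)$. Hence $y_{\mc Q}=\sum_{q\in\mc Q}y_q$ decays exponentially. As $b$ is bounded, the function
\[
\psi=(M-9/2)^++\norm b_1\,y_{\mc Q}
\]
is integrable.

\textit{Step 3: The potential.} By Lemma~\ref{lem:xi} and \eqref{eq:split},
\begin{align*}
\ip{c(v)}{A\xi}&=-\nu^2+\ip{c(v)-c(\hat z)}{A\xi}\\
&\le-\nu^2+\nu\sqrt{2E}\le-\tfrac34\nu^2+2E .
\end{align*}
Let $\tilde\gamma=A^\tsp c(v)$. For $p\in\mc P'$ and $q\in\mc P'\setminus\mc Q$, we have $\tilde\gamma_q\le\gamma_q^0+1\le\gamma^0_{p_0}+2\le\tilde\gamma_p+2$. Therefore
\begin{align*}
\ip{c(v)}{A\chi^i}&=\sum_{p\ni i}\sum_{q\not\ni i}y_py_q(\tilde\gamma_q-\tilde\gamma_p)\\
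&\le2(1-v_i)+ky_{\mc Q}.
\end{align*}
With \eqref{eq:split} and \eqref{eq:ydec}, these bounds give
\begin{equation}\label{eq:Phi}
\dot\Phi/\eta\le-\tfrac34\nu^2+4E+k\psi .
\end{equation}

\textit{Step 4: The storage.} Write $\chi^i_p=y_p(1-A_{ip})-(1-v_i)y_p$. The terms $y_p(1-A_{ip})$ are nonnegative and sum to $1-v_i$. The last two bounds in \eqref{eq:beta} give $\sum_{j\in p}\omega_j\beta_j\le3/2$ for each path $p$, and $-\sum_j\omega_j\beta_jv_j\le M/2$. Hence
\[
\sum_j\omega_j\beta_j(A\chi^i)_j\le(1-v_i)\,\frac{3+M}2 .
\]
Combining this with \eqref{eq:W}--\eqref{eq:omega} and Lemma~\ref{lem:xi}, for $\eta\le1/5$ we get
\begin{align}
\dot W&\le-E-\tfrac12F+\tfrac32\eta\nu\sqrt F+\tfrac12\eta(3+M)E\nonumber\\
&\le-\big(1-\tfrac{15}4\eta\big)E+\tfrac98\eta^2\nu^2+k\psi\nonumber\\
&\le-\tfrac14E+\tfrac9{200}\nu^2+k\psi .\label{eq:Wfinal}
\end{align}
By \eqref{eq:Phi} and \eqref{eq:Wfinal}, the function $V=\Phi/\eta+\frac{50}3W\ge0$ satisfies
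\[
\dot V\le-E/6+k\psi .
\]
So $E$ is integrable, and $h$ is square integrable. In both parts, Proposition~\ref{prop:conv} now gives convergence and the description of the limit.

\textit{(Lyapunov stability)} Fix $y^*\in\mc N$, and let $K$ and $D$ be as in \eqref{eq:K}. Near $(\varphi(v^*),y^*)$ we have $\max_ix_i<\bar x$, so the estimates above apply without a shift of time. They give $\dot V\le-k_0\norm h^2+k\psi$ for some $k_0>0$, with $\psi=0$ in part~(i). In part~(ii), $M\le3/2$ and $b=0$ at the equilibrium, and
\[
\textstyle D\ge\sum_{q\in\mc Q}y_q(\gamma_q^0-\gamma_{p_0}^0-1).
\]
Thus $\psi\le k\norm b_1D$ nearby. By \eqref{eq:K2}, for a small fixed $\epsilon>0$, $V+\epsilon K$ is nonincreasing in a neighborhood of the equilibrium. After its equilibrium value is subtracted, this function lies between two positive multiples of $\Phi-\min_{\Delta'}\Phi+\sum_iW_i+K$. The latter is continuous near the equilibrium and vanishes only there. Stability follows.
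\end{proof}

When $\mc N$ is a single point, the theorem gives global asymptotic stability among the solutions with support $\mc P'$. As an example of part~(ii), suppose that the outflows are strongly monotone with modulus $\mu$, the link latencies are $L_\ell$-Lipschitz, and the paths of the acyclic graph have at most $m$ links. Then every rate $0<\eta\le\mu^2/(5\lambda L_\ell m^2)$ is stabilizing.

\begin{remark}[\textbf{\textit{Comparison with the earlier theorem}}]
Multiplying all latencies by a constant has the same effect on \eqref{eq:sys} as multiplying $\eta$ by it. Uniform steepening therefore shrinks any finite upper limit on the rate. In the proof given in~\cite{BP24}, the steepness $\sigma$ serves as a modulus of strong monotonicity of $y\mapsto A^\tsp c(Ay)$ and is required to exceed twice a Lipschitz constant of the same map. This cannot hold if $\Delta'$ has more than one point. Also, $\mc N$ need not be a single point even for strictly increasing latencies, as two pairs of identical parallel links in series show. Our proofs use none of the results of~\cite{BP24}.
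\end{remark}

\section{Tightness of the Conditions}\label{sec:tight}

In this section, we examine how far the conditions of Theorem~\ref{thm:main} can be relaxed.

\subsection{Role of the topology}

The \emph{critical gain} $\kappa^*(\mc G)$ is the infimum of $\kappa$ over all systems on $\mc G$ that satisfy Assumptions~\ref{as:reg} and~\ref{as:cap} and are not globally convergent, with $\inf\emptyset=\infty$. We call $\mc G$ a \emph{bundle} if it is obtained from a directed chain from $o$ to $d$ by replacing one link with one or more parallel links.

\begin{theorem}[\textbf{\textit{Critical gain of a graph}}]\label{thm:tight}
\leavevmode
\begin{enumerate}
\item[(i)] If $\mc G$ is a bundle, then $\kappa^*(\mc G)=\infty$.
\item[(ii)] Every other acyclic graph has $1/5\le\kappa^*(\mc G)<38$.
\item[(iii)] The infimum of $\kappa^*$ over acyclic graphs lies in $[1/5,\pi]$.
\item[(iv)] The infimum of $\kappa^*$ over all graphs is zero.
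\end{enumerate}
\end{theorem}

\begin{proof}
\textit{(Part (i))} We use a passivity argument in the spirit of~\cite{BP20}, in the units \eqref{eq:units} and with the notation of \eqref{eq:K}. Let $\mc B$ be the set of parallel links and $Z$ the flow arriving at their tail. Links outside $\mc B$ have $v_i\equiv1$. Applying \eqref{eq:Wi} successively along the upstream chain shows that $Z-1$ is square integrable. With $x^*=\varphi(v^*)$, let
\[
\Psi=\frac K\eta+\sum_{i\in\mc B}\int_{x_i^*}^{x_i}\big(\ell_i(s)-\ell_i(x_i^*)\big)ds\ge0 .
\]
Since $\dot x_i=v_iZ-z_i$ on $\mc B$, \eqref{eq:K} gives
\begin{align*}
\dot\Psi&=-D-\sum_{i\in\mc B}g_i(z_i-v_i^*)+(Z-1)\sum_{i\in\mc B}g_iv_i\\
&\le-D-\sum_{i\in\mc B}\frac{g_i^2}{2L_i}+k(Z-1)^2 .
\end{align*}
So $D+\sum_{\mc B}g_i^2$ is integrable.

Up to a term common to all paths, the latency of the path in $\mc P'$ through $i\in\mc B$ is $g_i+e_i$. Here $e_i\ge0$ is its excess latency at equilibrium, and $\sum_iv_ie_i=D$. For $\gamma=A^\tsp c(z)$, the variance in Lemma~\ref{lem:xi} therefore satisfies $\nu^2\le2\sum_{\mc B}g_i^2+kD$, and is integrable. With the weights \eqref{eq:omega}, inequality \eqref{eq:W} gives $\dot W\le-E+\frac98\eta^2\nu^2$. Hence $E$ is integrable, and Proposition~\ref{prop:conv} applies for every $\eta$.

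\textit{(A family of linear examples)} The lower bounds in (ii) and (iii) follow from Theorem~\ref{thm:main}. For the upper bounds, take $\lambda=1$, $f_i(x_i)=x_i/\tau_i$, and $c_i(z_i)=\alpha_i+L_iz_i$, with $\tau_i,L_i>0$. Let $\mc P'=\{p,q\}$, where neither path contains the other, and put $w_i=A_{ip}-A_{iq}$. Links outside $p\cup q$ remain empty if they start empty, and we discard them. Given $\rho\in(0,1)$, choose $\alpha\ge0$ so that $y_p=\rho$ equalizes the two latencies. This is the only Nash equilibrium.

The dynamics consist of \eqref{eq:vec} and $\dot y_p=-\eta y_p(1-y_p)\ip{w}{c(z)}$. Linearization at the equilibrium shows that every solution $s$ of
\begin{equation}\label{eq:char}
\begin{gathered}
s+\eta\rho(1-\rho)\textstyle\sum_iw_iL_iG_i(s)=0,\\
G(s)=\big(I+sN^\tsp\operatorname{diag}(\tau)\big)^{-1}w,
\end{gathered}
\end{equation}
is an eigenvalue. An equilibrium of a smooth system that has an eigenvalue with positive real part attracts only a set of measure zero, by the center-stable manifold theorem~\cite[Thm.~III.7]{Shub87}. So a root of \eqref{eq:char} with $\operatorname{Re}s>0$ rules out global convergence. All limits below are locally uniform on $\operatorname{Re}s>0$. By Hurwitz's theorem, it suffices to find such a root for the limiting equation.

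For (ii) and (iv), we pick links $a,b\in p\setminus q$, set $L_b=1$ and $\tau_a+\tau_b=1$, and let all other $L_i$ and $\tau_i$ tend to zero. Then $L,T\to1$, and \eqref{eq:char} tends to
\begin{equation}\label{eq:cubic}
s+\eta\rho(1-\rho)\frac{1+s\tau_a(N_{aa}-N_{ab})}{P(s)}=0,
\end{equation}
where
\begin{align*}
P(s)={}&1+s(\tau_aN_{aa}+\tau_bN_{bb})\\
&+s^2\tau_a\tau_b(N_{aa}N_{bb}-N_{ab}N_{ba}).
\end{align*}
Note that $N_{ij}$ is the expected number of visits to $j$ of the chain $R$ started at $i$. By the Routh--Hurwitz criterion, a cubic $\sum_ja_js^j$ with positive coefficients has a root with $\operatorname{Re}s>0$ if $a_1a_2<a_0a_3$.

\textit{(Part (ii))} In an acyclic graph, no path of $\mc P$ contains another. Suppose that $|p\setminus q|=1$ for all $p\ne q$. Then any two paths differ by an exchange of parallel links. All exchanges from a fixed path concern the same link, since otherwise two paths would differ in two links. So $\mc G$ is a bundle.

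We may thus choose $p,q$ with $|p\setminus q|\ge2$. Let $a,b$ be the first two links of $p$ that are not in $q$, and take $\rho=3/4$, $\tau_a=3/8$, $\tau_b=5/8$. Acyclicity gives $N_{aa}=N_{bb}=1$ and $N_{ba}=0$. If $d_a$ is not on $q$, then $b$ follows $a$ and $N_{ab}=1$. Otherwise the two paths coincide from $d_a$ to $o_b$, and $N_{ab}=3/4$. With $\eta'=3\eta/16$, \eqref{eq:cubic} becomes
\[
\tfrac{15}{64}s^3+s^2+\big(1+\tfrac38\eta'(1-N_{ab})\big)s+\eta'=0 .
\]
It has an unstable root if $9\eta'/64>1$. Hence $\kappa^*(\mc G)\le1024/27<38$.

\textit{(Part (iii))} Let $\mc G$ consist of two internally disjoint paths with $m$ links each. Take $\rho=1/2$, all $\tau_i=1/m$, and $L_i=1$ on the two final links, and let the other $L_i$ tend to zero. Then $LT\to1$, and the left side of \eqref{eq:char} tends to $s+\frac\eta2(1+s/m)^{-m}$. As $m\to\infty$, this tends to $s+\frac\eta2e^{-s}$. For $\phi\in(\pi/2,\pi)$, the last function vanishes at $s=-\phi\cot\phi+\mathrm i\phi$ when $\eta=2\phi e^{-\phi\cot\phi}/\sin\phi$. This root has positive real part, and these values of $\eta$ cover $(\pi,\infty)$.

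\textit{(Part (iv))} Let $\mc G$ be the union of the paths
\begin{align*}
p&:\ o\to1\to2\to\dots\to3m-1\to d,\\
q&:\ o\to3m-1\to\dots\to2\to1\to d .
\end{align*}
For $\rho=1/2$, the routing is a simple random walk absorbed at $0$ and $3m$. Started at $u$, it visits $u'$ on average $2\min\{u,u'\}(3m-\max\{u,u'\})/(3m)$ times. Let $a$ and $b$ be the links of $p$ that leave the nodes $m$ and $2m$. As $m\to\infty$,
\[
N_{aa},N_{bb}\sim2m/3,\qquad N_{ab},N_{ba}\sim m/3 .
\]
Take $\tau_a=1/4$, $\tau_b=3/4$, and $\eta=480/m$, and replace $s$ with $3s/m$. In the limit, \eqref{eq:cubic} becomes $\frac9{16}s^3+2s^2+11s+40=0$, which has an unstable root because $22<45/2$. Hence $\kappa^*(\mc G)\le480/m$ for large $m$.
\end{proof}

Thus the product $\lambda LT$ sets the worst-case scale of safe rates on every acyclic graph that is not a bundle.

\subsection{Role of the capacities}

A feasible static flow exists whenever $\lambda$ is below the min-cut capacity. One might hope that slow imitation always reaches such a flow. The next result shows that it does not.

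\begin{proposition}[\textbf{\textit{Divergence below the min-cut}}]\label{prop:cut}
Let $\mc G$ consist of the internally disjoint paths $p=(1,2)$ and $q=(3,4)$. Let $\lambda=1$ and $f_i(x_i)=C_i(1-e^{-x_i})$, with $C_1=C_3=2/3$ and $C_2=C_4=3/5$, so that the min-cut capacity is $6/5$. Let $\ell_i(x_i)=\epsilon x_i$ for $i=1,3$ and $\ell_i(x_i)=x_i$ for $i=2,4$. If $\epsilon>0$ is small enough, then \eqref{eq:sys} has an unbounded solution for every $\eta>0$.
\end{proposition}

\begin{proof}
We exhibit a growing oscillation through a fluid limit, as is done for unstable queueing networks~\cite{RS92}. Let $u=\ln(y_q/y_p)$ and $J(x)=x_2-x_4+\epsilon(x_1-x_3)$, so that $\dot u=\eta J(x)$. Put $\zeta=(\frac13,\frac1{15},0,0)$ and $\zeta'=(0,0,\frac13,\frac1{15})$.

For $X(0)\ge0$ near $\zeta$, define a path $X(t)$ by
\begin{gather*}
X_1=(X_1(0)-2t/3)^+,\\
X_3=X_3(0)+t/3,\qquad X_4=X_4(0)+t/15,
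\end{gather*}
where $X_2$ grows at rate $1/15$ while $X_1>0$, then falls at rate $3/5$ to zero, and stays there. Let $Y(t)=\int_0^tJ(X)$. For $X(0)=\zeta$ and $\epsilon=0$, $Y$ is concave and $\dot Y(0)=1/15$. In that case, $X_1=X_2=0$ and $Y=\frac1{20}-\frac{t^2}{30}$ for $t\ge2/3$, so $Y$ has a simple zero at $\sqrt{3/2}$.

By continuity, the following holds for small $\epsilon$ whenever $\norm{X(0)-\zeta}_\infty\le\epsilon$. We have $\dot Y(0)>0$, the first positive zero $t_*$ of $Y$ is simple and lies in $(6/5,2)$, and $X_1(t_*)=X_2(t_*)=0$. In particular,
\begin{equation}\label{eq:return}
\norm{X(t_*)/t_*-\zeta'}_\infty\le\epsilon/t_*<\epsilon .
\end{equation}

Fix such an $\epsilon$ and any $\eta>0$. Say that a state has \emph{size} $a$ if $u=0$ and $\norm{x/a-\zeta}_\infty\le\epsilon$. We claim that, for all large $a$, a solution started from a state of size $a$ reaches a state that has size at least $6a/5$ once the two paths are exchanged. By symmetry, iterating this claim proves the proposition.

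Suppose that the claim fails for solutions $x^m$ with initial sizes $a_m\to\infty$. The functions $X^m(t)=x^m(a_mt)/a_m$ are uniformly Lipschitz, and
\[
Y^m(t):=\frac{u^m(a_mt)}{\eta a_m^2}=\int_0^tJ(X^m).
\]
Along a subsequence, $(X^m,Y^m)\to(\hat X,\hat Y)$ uniformly on $[0,2]$, and the rescaled outflows $z^m_i(a_mt)$ converge weakly. The limiting outflow of link $i$ lies in $[0,C_i]$, and it equals $C_i$ almost everywhere on $\{\hat X_i>0\}$. Where $\hat Y>0$, the limiting inflows to links $1$ and $3$ are $0$ and $1$.

Initially $\hat Y$ increases. As long as it stays positive, $\hat X_3$ grows at rate at least $1/3$, so link $3$ discharges at rate $2/3$. In turn, $\hat X_4$ grows and link $4$ discharges at rate $3/5$. Link $1$ discharges at rate $2/3$ until it is empty, and link $2$ at rate $3/5$ until it is empty, after which both stay empty. Thus $\hat X$ agrees on $[0,t_*]$ with the path $X$ started at $\hat X(0)$.

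The $C^1$ function $\hat Y$ changes sign at $t_*$, so $Y^m$ has a zero $t_m\to t_*$. By \eqref{eq:return}, for large $m$ the state at time $a_mt_m$ has size $a_mt_m>6a_m/5$ once the paths are exchanged. This contradiction proves the claim.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under Assumptions~\ref{as:reg} and~\ref{as:cap}, sufficiently slow imitation steers every trajectory to a Nash equilibrium, however flat the latencies are. On acyclic graphs, a loop gain of at most $1/5$ suffices, and bundles are exactly the graphs on which no limit on the gain is ever needed. Our tightness results concern the worst case over link functions, and a particular network may tolerate much higher rates. Several questions remain open: the best constant for acyclic graphs, which lies between $1/5$ and $\pi$; the correct scale of the threshold on graphs with cycles; and the design of routing signals that restore global convergence under imitation when some capacities are below the demand.

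\end{document}
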